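# On the Cost of Compressing the Momentum in Local SGD for Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The momentum local SGD method of Gao, Xu, and Huang compresses model updates in both directions, but exchanges the momentum in full precision. We determine what it costs to compress this message by the same mechanism. We consider smooth non-convex losses, bounded gradient variance, identical data on a large number $K$ of workers, $T\ge K^3$ iterations, and optimally tuned constant hyperparameters. The compressor is top-$k$ with any fixed density below one, and the dimension is at least a polynomial in $T$. With full-precision momentum, linear speedup takes $\Theta(K^{5/6}T^{1/2})$ communication rounds. With error-compensated compression of the momentum, it takes $\Theta(K^{3/2}T^{1/2})$ rounds, which is polynomially worse than never sending the momentum. We then show that the loss disappears if the residuals evolve under the momentum dynamics while they wait to be sent. If they follow these dynamics with relative mismatch $\chi\in[0,1]$, the number of rounds is $\Theta((K^{5/6}+\chi^2K^{3/2})T^{1/2})$.

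## Introduction

In Federated Learning with identical data, $K$ workers and a server solve

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_\xi F(x;\xi),\tag{1}$$

where $f$ is smooth and possibly non-convex. In local SGD, each worker takes $T$ stochastic gradient steps and communicates after every $p$ of them. A method has linear speedup if its mean squared gradient norm is $O(1/\sqrt{KT})$. Yu, Jin, and Yang (2019) showed that $O(K^{3/2}T^{1/2})$ rounds suffice for this, with or without momentum.

Gao, Xu, and Huang (2021) obtained the same number of rounds when the workers and the server both compress the model update with error compensation. However, their momentum method (their Algorithm 2) also uploads and broadcasts the uncompressed momentum in every round. It therefore saves at most half of the traffic per round, whatever compressor is used. The obvious remedy is to pass the momentum through the same mechanism. This raises a question: *can the momentum message be compressed without increasing the number of rounds?*

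We show that standard error compensation cannot do this. A slowly varying momentum keeps the workers close together and permits a long communication period. Compression puts part of this momentum into a residual. Error compensation delivers that part later, but does not account for the distance it would have moved the model in the meantime. For top-$k$, the resulting errors can have the same sign on all workers, so averaging does not remove them.

| Momentum message | Fully compressed | Rounds |
|---|---|---|
| Full precision (bound of Gao, Xu, and Huang 2021) | ✗ | $O(K^{3/2}T^{1/2})$ |
| Full precision, tuned | ✗ | $\Theta(K^{5/6}T^{1/2})$ |
| Not sent, tuned | ✓ | $O(KT^{1/2})$ |
| Compressed, standard compensation ($\chi=1$) | ✓ | $\Theta(K^{3/2}T^{1/2})$ |
| Compressed, mismatch $\chi$ | ✓ | $\Theta((K^{5/6}+\chi^2K^{3/2})T^{1/2})$ |
| Compressed, propagated residuals ($\chi=0$) | ✓ | $\Theta(K^{5/6}T^{1/2})$ |

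Table 1: Rounds for linear speedup with top-$k$ of fixed density below one, for large $K$, $T\ge K^3$ and $d\ge T^{20}$. The last three rows are also optimally tuned. All rows but the first are proved here. The upper bounds hold in every dimension.

In the regime of Table 1, our contributions are the following.

- We prove that error-compensated top-$k$ compression of the momentum needs $\Omega(K^{3/2}T^{1/2})$ rounds, for every constant step size, momentum coefficient and period. At fixed density, compression thus *increases* the total traffic of tuned momentum local SGD by a factor of order $K^{2/3}$.
- We give a repair that uses no additional messages or buffers. It needs $O(K^{5/6}T^{1/2})$ rounds for every contractive compressor, without a bounded gradient or bounded error assumption.
- We prove matching bounds for all rules between these two. The full-precision complexity is retained exactly when $\chi=O(K^{-1/3})$.

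## Related Works

**Reduce Communication Rounds with Momentum.** Yu, Jin, and Yang (2019) and Cheng and Glasgow (2024) analyze local methods that average the optimizer state. Iacob et al. (2025a,b) synchronize the model and the momentum at different frequencies, and observe that slow momentum reduces worker drift. Our two baselines quantify this effect. These analyses do not compress the state.

**Compress the Momentum.** Error compensation was analyzed by Stich, Cordonnier, and Jaggi (2018) and applied in both directions by Tang et al. (2019). The 1-bit Adam method (Tang et al. 2021a) applies it to the momentum. Fatkhullin, Tyurin, and Richtárik (2023) show that momentum helps a different mechanism, EF21, in which the local buffers are not overwritten.

The closest work is ErrorCompensatedX (Tang et al. 2021b). It gives upper bounds and experiments indicating that one-step compensation is inadequate for slow moving averages, and it proposes reusing the errors of two steps. That analysis has no local steps and assumes uniformly bounded compression errors. The idea that compensation should respect the optimizer's dynamics appears there, and earlier in the momentum correction of Lin et al. (2017). We add a lower bound against every constant tuning, and a repair that needs only a contractive compressor.

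**Lower Bounds.** Woodworth et al. (2020) and Glasgow, Yuan, and Ma (2022) use piecewise quadratics to exhibit the bias of local SGD without momentum. Lemma 3 uses their type of instance. Berg Thomsen, Taylor, and Dieuleveut (2026) give tight analyses of error feedback on the uplink. Huang et al. (2022) prove minimax bounds for compressed methods. Their algorithm, run with large minibatches in place of local steps, needs only $\tilde O(\sqrt{KT})$ compressed exchanges at a fixed compression level. Our lower bounds therefore concern momentum local SGD, and do not apply to all distributed methods.

## Preliminaries

We use the assumptions of Gao, Xu, and Huang (2021), with the problem constants set to one.

**Assumption 1. Smoothness:** $\nabla f$ is $1$-Lipschitz, and $f(x_0)-\inf f\le1$.

**Assumption 2. Bounded variance:** For all $x$, $\mathbb E\nabla F(x;\xi)=\nabla f(x)$ and $\mathbb E\|\nabla F(x;\xi)-\nabla f(x)\|^2\le1$. Samples are i.i.d. across workers and iterations.

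**Definition 1.** (Stich, Cordonnier, and Jaggi 2018) For $0<\delta\le1$, a map $Q$ is a $\delta$-contraction if $\|v-Q(v)\|^2\le(1-\delta)\|v\|^2$ for all $v$.

The top-$\kappa$ operator keeps the $\kappa$ entries of largest magnitude, with ties broken by a fixed rule. It is a $\delta$-contraction when $\kappa\ge\delta d$.

Worker $k$ has model $x_t^{(k)}$, momentum $m_t^{(k)}$ and stochastic gradient $g_t^{(k)}=\nabla f(x_t^{(k)})+\nu_t^{(k)}$. We write $x_t,m_t,g_t,\nu_t$ for the averages over workers. Round $r\ge0$ consists of the times $rp\le t<(r+1)p$, where $1\le p\le T$.

The momentum coefficient is $\mu\in[0,1)$, and $\beta=1-\mu$. We scale the momentum by $\beta$, so our step size $\gamma$ corresponds to $\eta=\gamma\beta$ in Gao, Xu, and Huang (2021). We also set

$$N=\sqrt{T/K},\qquad \varepsilon^2=\frac1{\sqrt{KT}}=\frac NT=\frac1{KN}.$$

**Definition 2.** A tuning $(\gamma,\mu,p)$ has *linear speedup with constant $A$* if

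$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le A\varepsilon^2\tag{2}$$

for every problem on $\mathbb R^d$ satisfying Assumptions 1 and 2. The *communication complexity* is the least $T/p$ among such tunings.

## Momentum Local SGD with Compressed Momentum

### Compression with Propagated Residuals

Each node holds a model residual $e^{(k)}$ and a momentum residual $u^{(k)}$. The index $k=0$ denotes the server. We write error-compensated double compression as a subroutine.

> **Exchange**$(z^{(1)},\dots,z^{(K)};\,e)$
>
> 1. Worker $k$ forms $v^{(k)}=z^{(k)}+e^{(k)}$, sends $Q(v^{(k)})$, and sets $e^{(k)}\leftarrow v^{(k)}-Q(v^{(k)})$.
> 2. The server forms $v=\frac1K\sum_{k\ge1}Q(v^{(k)})+e^{(0)}$ and sets $e^{(0)}\leftarrow v-Q(v)$.
> 3. The server broadcasts the output $Q(v)$.

> **Algorithm 1: Momentum Local SGD with Compressed Momentum**
>
> **Initialization:** $x^{(k)}=x_0$, all momenta and residuals are zero, and $\chi,\rho\in[0,1]$.
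>
> For $t=0,\dots,T-1$:
>
> 1. Each worker sets $m^{(k)}\leftarrow\mu m^{(k)}+\beta g_t^{(k)}$, then $x^{(k)}\leftarrow x^{(k)}-\gamma m^{(k)}$.
> 2. Each node sets $e^{(k)}\leftarrow e^{(k)}+(1-\chi)\gamma\mu u^{(k)}$, then $u^{(k)}\leftarrow(\mu+\chi\beta)u^{(k)}$.
> 3. If $p$ divides $t+1$, let $(x^\circ,m^\circ)$ be the common state at the start of the round. All workers set
> $$x^{(k)}\leftarrow x^\circ-\text{Exchange}\big((x^\circ-x^{(k)})_k;\,e\big),$$
> $$m^{(k)}\leftarrow\rho m^\circ+\text{Exchange}\big((m^{(k)}-\rho m^\circ)_k;\,u\big).$$

When $\chi=1$, line 2 does nothing, and we obtain standard error compensation. When $\chi=0$, the pair $(-e^{(k)},u^{(k)})$ moves exactly as a model and its momentum would under zero gradients. We call this *propagating* the residuals. Line 2 is linear, so it can be executed once per round in closed form.

The choice $\rho=1$ compresses the change in the momentum, just as for the model. The choice $\rho=0$ compresses the momentum itself, as in the exchange step of 1-bit Adam.

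We compare with two baselines, in both of which $u^{(k)}=0$. The *dense* baseline averages the momentum exactly, and is Algorithm 2 of Gao, Xu, and Huang (2021). The *private* baseline omits the momentum exchange.

Define the total residuals and the virtual state by

$$E_t=e_t^{(0)}+\frac1K\sum_{k\ge1}e_t^{(k)},\qquad U_t=u_t^{(0)}+\frac1K\sum_{k\ge1}u_t^{(k)},$$

$$X_t=x_t-E_t,\qquad M_t=m_t+U_t,\qquad Z_t=X_t-\frac{\gamma\mu}{\beta}M_t.$$

**Lemma 1.** *For Algorithm 1 and both baselines,*

$$M_{t+1}=\mu M_t+\beta(g_t+\chi U_t),\qquad X_{t+1}=X_t-\gamma(M_{t+1}-\chi U_t),\qquad Z_{t+1}=Z_t-\gamma g_t.$$

Thus $(X_t,M_t)$ follows momentum SGD with a disturbance $\chi U_t$. This disturbance produces the last term of the next bound.

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Under Assumptions 1 and 2, let $Q$ be a $\delta$-contraction, $\rho=1$, $\gamma\le c_0\beta$ and $\beta p\le c_0\delta^2$. Then Algorithm 1 satisfies*

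$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le C_0\Big(\frac1{\gamma T}+\frac\gamma K+\frac{\gamma^2\beta^2p^3}{\delta^8}+\frac{\chi^2\gamma^2p}{\delta^4}\Big).\tag{3}$$

*For the dense baseline, (3) holds without the last term. For the private baseline, it holds with the last two terms replaced by $\gamma^2\beta p^2/\delta^4$.*

**Corollary 1.** *Fix $\delta$, let $K$ be sufficiently large in terms of $\delta$, and let $T\ge K^3$. With $\rho=1$ and*

$$\beta=\frac1N,\qquad\gamma=\frac{c_0}N,\qquad p=\Big\lceil\frac{N}{K^{1/3}+\chi^2K}\Big\rceil,$$

*Algorithm 1 has linear speedup with a constant $A_0(\delta)$ and uses $O((K^{5/6}+\chi^2K^{3/2})T^{1/2})$ rounds. The dense baseline has the guarantee of $\chi=0$. The private baseline, with $p=\lceil N/\sqrt K\rceil$, has linear speedup in $O(KT^{1/2})$ rounds.*

In particular, propagating the residuals improves the $O(K^{3/2}T^{1/2})$ guarantee by a factor $K^{2/3}$, and every message is now compressed.

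### Lower Bound for Top-$k$ Sparsification

The next theorem is our main result. It shows that neither term in Corollary 1 can be reduced by tuning.

**Theorem 2.** *Fix $\delta\in(0,1)$ and $A\ge1$. There are $c,K_0>0$, depending only on $\delta$ and $A$, with the following property. Let $K\ge K_0$, $T\ge K^3$ and $d\ge T^{20}$, and let $Q$ be top-$\lceil\delta d\rceil$. For all $\chi,\rho\in[0,1]$, every tuning of Algorithm 1 that has linear speedup with constant $A$ satisfies*

$$\frac Tp\ge c\,\big(K^{5/6}+\chi^2K^{3/2}\big)T^{1/2}.\tag{4}$$

*For the dense baseline, (4) holds with $\chi=0$. Both statements remain true if (2) is required only for convex $f$.*

The main construction uses centered noise whose sum over a round lies near a shifted lattice. The lattice point closest to zero is positive. Since top-$k$ withholds the smallest entries, almost every withheld entry is positive on every worker. The server's residual is too small to cancel this bias. A constant bias would be absorbed by $M_t$, so the construction reverses its sign every $\Theta(1/\beta)$ steps, which keeps the model moving.

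**Corollary 2.** *In the setting of Theorem 2, with $A\ge A_0(\delta)$, $\rho=1$ and $K$ sufficiently large, the communication complexity of Algorithm 1 is*

$$\Theta\big((K^{5/6}+\chi^2K^{3/2})T^{1/2}\big),$$

*uniformly in $\chi\in[0,1]$. That of the dense baseline is $\Theta(K^{5/6}T^{1/2})$.*

Standard compensation therefore needs $\Omega(\sqrt K)$ times as many rounds as the private baseline, although it sends twice as many vectors per round. Partial propagation with any fixed $\chi>0$ gains only a constant factor.

## Conclusions

In the regime studied here, the $K^{3/2}T^{1/2}$ round bound of Gao, Xu, and Huang cannot be improved once their compression mechanism is also applied to the momentum. Propagating the residuals reduces it to $K^{5/6}T^{1/2}$, which is also the best possible with a full-precision momentum message.

The results are asymptotic. The constants in the lower bound are large, and we do not determine the sharp dependence on $\delta$. The hard instance uses position-dependent noise, and only its expected loss is $1$-smooth, as the assumptions allow. Time-varying hyperparameters are not covered.

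## Appendix A: Proofs of the Upper Bounds

### Proof of Lemma 1

The output of Exchange equals the average input, plus the old total residual, minus the new total residual. Hence line 3 changes neither $X$ nor $M$. Lines 1 and 2 give

$$M_{t+1}=\mu m_t+\beta g_t+(\mu+\chi\beta)U_t,\qquad X_{t+1}=X_t-\gamma(\mu m_t+\beta g_t)-(1-\chi)\gamma\mu U_t.$$

Substituting $m_t=M_t-U_t$ proves the first two identities. They imply

$$Z_{t+1}-Z_t=-\gamma(\mu M_t+\beta g_t-\chi\mu U_t)-\gamma\mu(g_t+\chi U_t-M_t)=-\gamma g_t.\qquad\square$$

### Proof of Theorem 1

We use the virtual-iterate method of Stich, Cordonnier, and Jaggi (2018) and Yu, Jin, and Yang (2019). In this proof, $\lesssim$ hides absolute constants. For an array $z_t^{(k)}$, define the norm

$$[z]^2=\frac1{KT}\sum_{t<T}\sum_{k=1}^K\mathbb E\|z_t^{(k)}\|^2.$$

A single sequence is regarded as constant in $k$. All norms below are finite, because the horizon is finite and the updates grow at most linearly. We use two facts, which follow from Cauchy–Schwarz and the orthogonality of the noise.

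- **Windows.** For deterministic sets of times $I_t\subseteq[t-2p,t)$, we have $[\sum_{\tau\in I_t}z_\tau]\le2p[z]$ and $[\sum_{\tau\in I_t}\nu_\tau^{(k)}]\le\sqrt{2p}$.
- **Filtering.** The map $z\mapsto\beta\sum_{\tau<t}\mu^{t-1-\tau}z_\tau$ does not increase $[\cdot]$. Its output has norm at most $\sqrt\beta$ on the worker noise, and at most $\sqrt{\beta/K}$ on the averaged noise.

Put

$$\mathsf G=[\nabla f(x^{(k)})],\qquad \mathsf m=[m^{(k)}],\qquad \mathsf U=[u^{(k)}]+[u^{(0)}],\qquad \mathsf W=[x^{(k)}-Z].$$

**Step 1: residuals.** Consider either of the two exchanges. Let $\hat e_t^{(k)}$ be a worker's residual at the start of the round containing $t$. Let $\hat z_t^{(k)}$ be everything added to that residual in the preceding round, including the input to Exchange. Both vanish in round 0. For $t\ge p$,

$$\|\hat e_t^{(k)}\|\le\sqrt{1-\delta}\,\big(\|\hat e_{t-p}^{(k)}\|+\|\hat z_t^{(k)}\|\big).$$

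Thus $[\hat e]\le2[\hat z]/\delta$, and the uploaded messages have norm at most $[\hat z]+2[\hat e]\le5[\hat z]/\delta$. The same argument bounds the server's residual by $(2/\delta)(5[\hat z]/\delta+[\hat z^{(0)}])$, where $\hat z^{(0)}$ is what line 2 adds at the server. So the residuals at the starts of rounds have norm

$$\lesssim\delta^{-2}\big([\hat z]+[\hat z^{(0)}]\big).\tag{5}$$

**Step 2: momentum.** A local step changes $m^{(k)}$ by $\beta(g_t^{(k)}-m_t^{(k)})$. Its change over all or part of a round therefore has norm $\lesssim J$, where

$$J=\beta p(\mathsf G+\mathsf m)+\beta\sqrt p.$$

The workers agree at the start of each round, so $[m^{(k)}-m]\lesssim J$. Since $\rho=1$, (5) gives $\mathsf U\lesssim\delta^{-2}J$. Lemma 1 gives

$$[M]\le\mathsf G+\sqrt{\beta/K}+\chi\mathsf U.\tag{6}$$

Writing $m^{(k)}=M-U+(m^{(k)}-m)$, we get $\mathsf m\lesssim\mathsf G+\sqrt{\beta/K}+\delta^{-2}J$. Because $\beta p\le c_0\delta^2$, the multiple of $\mathsf m$ on the right can be absorbed when $c_0$ is small. Hence

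$$\mathsf m+\mathsf U+J\lesssim\Phi:=\mathsf G+\sqrt{\beta/K}+\delta^{-2}\beta\sqrt p.\tag{7}$$

**Step 3: models.** A local step moves the model by $-\gamma(\mu m_t^{(k)}+\beta g_t^{(k)})$. Displacements within a round therefore have norm $\lesssim\gamma(p\mathsf m+J)\lesssim\gamma p\Phi$. The additions made by line 2 within a round have norm $\lesssim\gamma p\mathsf U$. By (5),

$$[x^{(k)}-x]+[E]\lesssim\delta^{-2}\gamma p\Phi.$$

Now $x^{(k)}-Z=(x^{(k)}-x)+E+\gamma\mu M/\beta$, and $\delta^{-2}\gamma p\le\gamma/\beta$. Using (6) and (7),

$$\mathsf W\lesssim\frac\gamma\beta\Big(\mathsf G+\sqrt{\beta/K}\Big)+\frac{\gamma\beta p^{3/2}}{\delta^4}+\frac{\chi\gamma\sqrt p}{\delta^2}.\tag{8}$$

**Step 4: descent.** Let $h_t=\frac1K\sum_k\nabla f(x_t^{(k)})$. Smoothness, Lemma 1 and $\gamma\le1$ give

$$\begin{aligned}\mathbb Ef(Z_{t+1})-\mathbb Ef(Z_t)&\le-\gamma\,\mathbb E\langle\nabla f(Z_t),h_t\rangle+\frac{\gamma^2}2\Big(\mathbb E\|h_t\|^2+\frac1K\Big)\\&\le-\frac\gamma2\mathbb E\|\nabla f(Z_t)\|^2+\frac\gamma2\mathbb E\|\nabla f(Z_t)-h_t\|^2+\frac{\gamma^2}{2K}.\end{aligned}$$

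Summing yields $[\nabla f(Z)]^2\le2/(\gamma T)+\gamma/K+\mathsf W^2$. Therefore

$$\max\{\mathsf G,[\nabla f(x)]\}\le\sqrt{2/(\gamma T)+\gamma/K}+2\mathsf W.$$

Insert (8), absorb the multiple of $\mathsf G$ using $\gamma/\beta\le c_0$, and note that $\gamma^2/(\beta K)\le\gamma/K$. This proves (3).

For the dense baseline, $\mathsf U=0$, so the term containing $\chi$ is absent. For the private baseline, $\mathsf U=0$ and filtering gives $\mathsf m\le\mathsf G+\sqrt\beta$. Steps 3 and 4 then apply with $\Phi=\mathsf G+\sqrt\beta$, and the last two terms of (8) become $\delta^{-2}\gamma p\sqrt\beta$. $\square$

### Proof of Corollary 1

Since $N\ge K$, we have $p\le2N/(K^{1/3}+\chi^2K)$. Thus $\beta p\le2K^{-1/3}\le c_0\delta^2$ for large $K$, and every term in (3) is $O(\delta^{-8}/(KN))$. The number of rounds is at most $\sqrt{KT}(K^{1/3}+\chi^2K)$. For the private baseline, $p\le2N/\sqrt K$ gives $\beta p\le 2/\sqrt K$ and $\gamma^2\beta p^2=O(1/(KN))$, while $T/p\le K\sqrt T$. $\square$

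## Appendix B: Proof of the Lower Bound

Fix a tuning that satisfies (2) for all convex problems. Below, $c$, $C$ and the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\delta$ and $A$. We take $K_0$ sufficiently large. Recall that $N\ge K$ and $T=KN^2$.

Let $H_G$ be the Huber function, defined by $H_G(0)=0$ and $H_G'(z)=\max\{-G,\min\{z,G\}\}$.

Lemmas 2 and 3 use problems supported on one coordinate. On these problems $Q$ is lossless, so line 3 averages the models and momenta exactly. Both lemmas therefore also apply to the dense baseline.

### Constraints on the Tuning

**Lemma 2.** *We have $\gamma\ge c/N$, $\gamma\beta\le1$ and $\beta\ge c/N$. In particular, $\gamma\le T$.*

*Proof.* Take $f=H_G$ with $G^2=2A\varepsilon^2\le1/2$, $x_0=1/G$ and no noise. Each step moves the model by at most $\gamma G$. If $\gamma GT\le1/(2G)$, then $x_t\ge G$ throughout, and the left side of (2) equals $2A\varepsilon^2$. Hence $\gamma>1/(4AN)$.

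Next take $F(x;\xi)=x^2/2+\xi x$, with standard Gaussian $\xi$ and $x_0=0$. The most recent noise gives $\mathbb Ex_t^2\ge(\gamma\beta)^2/K$ for $t\ge1$. By (2), $(\gamma\beta)^2\le2A/N\le1$.

Finally take $f=x^2/2$, $x_0=1$ and no noise. Then $x_{t+1}=(1+\mu-\gamma\beta)x_t-\mu x_{t-1}$. The characteristic roots $z_1,z_2$ have product $\mu$, and have modulus at most one because $0<\gamma\beta\le1$. Cayley–Hamilton, applied to the $h$-th power of the companion matrix, gives

$$x_{2h}-(z_1^h+z_2^h)x_h+\mu^h=0.$$

For $1\le h\le h_0:=\min\{1/(2\beta),(T-1)/2\}$ we have $\mu^h\ge1/2$, so $x_h^2+x_{2h}^2\ge1/20$. Summing and using (2) gives $\lfloor h_0\rfloor\le40AN$. Since $T=KN^2$, this forces $1/\beta\le CN$. $\square$

**Lemma 3.** *We have $p\le CNK^{-1/3}$ and $p\min\{1,\beta p\}^2\le CN/K$.*

*Proof.* Both claims hold when $p=1$, so assume $p\ge2$. Take $f'(x)=(3x+|x|)/4$, $x_0=0$ and additive standard Gaussian gradient noise. Let $\theta_t=\mathbb E|x_t^{(1)}|$. Since $|f'(x)|\ge|x|/2$, (2) implies $\sum_{t<T}|\mathbb Ex_t|\le C\varepsilon T$.

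We first show that the local iterates are also small. Lemma 1 and the symmetry between workers give

$$\mathbb EZ_t=-\frac\gamma4\sum_{\tau<t}(3\mathbb Ex_\tau+\theta_\tau).$$

Also $Z_t=x_t+\frac\mu\beta(x_t-x_{t-1})$ for $t\ge1$. Summing over $1\le t<T$ and using $1/(\gamma\beta)\le CN^2\le CT$, we obtain

$$\sum_{\tau<T}(T-1-\tau)\theta_\tau\le\Big(3T+\frac4{\gamma\beta}\Big)\sum_{t<T}|\mathbb Ex_t|\le C\varepsilon T^2.$$

Hence

$$\sum_{\tau\le3T/4}\theta_\tau\le C\varepsilon T.\tag{9}$$

Let $h=\min\{\lfloor p/2\rfloor,\lfloor N\rfloor\}$, and let $w_i=1-\mu^i$ for $1\le i\le h$. At least $T/4$ times $t\le T/2$ have $t$ and $t+h$ in the same round. For such $t$, conditionally on the state at time $t$, the variable

$$x_{t+h}^{(1)}+\gamma\sum_{i=1}^hw_if'(x_{t+h-i}^{(1)})$$

is Gaussian with standard deviation $\gamma\|w\|$. Its expected absolute value is at least $\gamma\|w\|/2$, so

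$$\theta_{t+h}+\gamma\sum_{i=1}^hw_i\theta_{t+h-i}\ge\gamma\|w\|/2.$$

Summing over these $t$ and using (9) gives $\gamma\|w\|\le C\varepsilon(1+\gamma\sqrt h\|w\|)$. Since $\varepsilon\sqrt h\le K^{-1/2}$, we can absorb the last term. Lemma 2 then gives $\|w\|^2\le C\varepsilon^2N^2=CN/K$.

We have $w_i\ge\frac12\min\{1,\beta i\}$, so $h\min\{1,\beta h\}^2\le CN/K$. Since $\min\{1,\beta h\}\ge ch/N$, it follows that $h\le CNK^{-1/3}<\lfloor N\rfloor$. Thus $p\le3h$, and both claims follow. $\square$

### The Top-$k$ Construction

**Lemma 4.** *We have $\chi^2p\le CN/K$.*

*Proof.* Let $P=\chi^2pK/N$. We construct a problem that violates (2) whenever $P$ exceeds a sufficiently large constant. The notation $o(\cdot)$ refers to $P\to\infty$, uniformly in all parameters other than $\delta$ and $A$.

We have $p\ge P$, and $P\le CK^{2/3}$ by Lemma 3. So $p$, $K$ and $T$ all tend to infinity. Since $\sqrt{N/(Kp)}=\chi/\sqrt P$, Lemmas 2 and 3 give

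$$\beta p=o(\chi),\qquad\varepsilon+\sqrt{\beta/K}=o(\chi\beta\sqrt p),\qquad\varepsilon=o(\chi\gamma\sqrt p).\tag{10}$$

In Steps 1–5 the sign of the noise follows a schedule in time. Step 6 removes this dependence on time.

**Step 1: the instance.** Set $a=1/100$ and $\lambda=\ell+a$, where $\ell$ is an integer, and let

$$\pi=\Pr\{\mathrm{Bin}(p,\lambda/p)=\ell\}.$$

As $p\to\infty$, $\pi$ tends to $e^{-\lambda}\lambda^\ell/\ell!$. This limit is positive, and tends to zero as $\ell$ grows. We can therefore fix $\ell=\ell(\delta)$ so that $c\le\pi\le\min\{10^{-7},1-\delta\}$ for all large $p$. Put

$$\kappa=\lceil\delta d\rceil,\qquad j=\lfloor\pi\kappa/4\rfloor,\qquad n=\kappa+j-1.$$

Then $n+1\le d$ and $\pi n/5\le j\le\pi n/4$.

We use $n$ *noisy* coordinates and one *clock* coordinate $y$. These $\kappa+j$ coordinates are called active, and all others stay zero. Let $\omega$ be the unit vector with entries $1/\sqrt n$ on the noisy coordinates. Take $x_0=0$ and

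$$f(x)=H_G(\langle\omega,x\rangle)+H_{G_0}(y-1),\qquad G^2=7A\varepsilon^2,\qquad G_0=T^{-3}.$$

This function is convex, satisfies Assumption 1, and has $\|\nabla f\|\le2G$.

At each step of round $r$, the noise in noisy coordinate $i$ is $s_r\alpha(\lambda/p-b_i)$. Here the $b_i$ are fresh independent Bernoulli$(\lambda/p)$ variables, and

$$\alpha^2=\frac p{4\lambda n},\qquad s_r=(-1)^{\lfloor r/R\rfloor},\qquad R=\Big\lfloor\frac1{1000\beta p}\Big\rfloor.$$

The total variance is at most $1/4$. By (10), $R\to\infty$. Define the scales

$$\psi=\beta\alpha,\qquad B=a\pi\psi\sqrt n=\Theta(\beta\sqrt p).$$

Compressing a vector $v$ supported on the active coordinates *withholds* its $j$ smallest active entries in magnitude. Each withheld entry has magnitude at most $\|v\|/\sqrt\kappa$. Moreover, if $v=e+z$ and $e$ has at most $j$ nonzero entries, then

$$\|v-Q(v)\|^2\le\frac j\kappa\|z\|^2.\tag{11}$$

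Indeed, $v$ agrees with $z$ on at least $\kappa$ active coordinates, and the $j$ smallest of those entries already satisfy this bound.

**Step 2: a typical event.** During round $r$, the noise adds $s_r\psi\zeta_i$ to coordinate $i$ of a worker's momentum, where

$$\zeta_i=\sum_{l=0}^{p-1}\mu^{p-1-l}(\lambda/p-b_{l,i}).$$

With $\Lambda_i=\sum_lb_{l,i}$, we have $|\zeta_i-(\lambda-\Lambda_i)|\le\beta p(2\lambda+|\lambda-\Lambda_i|)$. Call $i$ *quiet*, for this worker and round, if $\Lambda_i=\ell$. Since $\beta p=o(1)$,

$$\zeta_i\in[3a/4,\,5a/4]\ \text{ if $i$ is quiet},\qquad|\zeta_i|\ge0.9\ \text{ otherwise}.\tag{12}$$

Let $\mathcal E$ be the event that the following statements hold up to time $T$.

1. In every completed round, each worker has at least $0.9\pi n$ quiet coordinates. At most $2\pi^2n$ of them were also quiet for it in the preceding round.
2. If $q_{r,i}$ is the fraction of workers for which $i$ is quiet in round $r$, then $\|q_r\|\le2\pi\sqrt n$.
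3. The filtered average noise $Y_t=\beta\sum_{\tau<t}\mu^{t-1-\tau}\nu_\tau$ satisfies $\|Y_t\|\le\sqrt{\beta/K}$.
4. For every worker and $rp<t\le(r+1)p$, we have $\|\beta\sum_{\tau=rp}^{t-1}\mu^{t-1-\tau}\nu_\tau^{(k)}\|\le\beta\sqrt p$.

The counts in statement 1 have means $\pi n$ and $\pi^2n$. Also $\mathbb Eq_{r,i}^2\le\pi^2+\pi/K\le2\pi^2$. The squared norms in statements 3 and 4 have means at most $\beta/(4K)$ and $\beta^2p/4$.

Divide the counts and $\|q_r\|^2$ by $n$, and the last two squared norms by $n\psi^2$. Each becomes an average of $n$ independent variables in $[0,T^2]$, and each threshold is at least $T^{-2}$ from the mean. There are at most $5T^2$ conditions. Chebyshev's inequality and $n\ge\delta T^{20}$ give $\Pr(\mathcal E^c)\le5T^{10}/n\le1/2$. From now on we work on $\mathcal E$.

**Step 3: the residuals stay bounded.** Let $\bar u$ be the average of the workers' momentum residuals. We prove by induction over exchanges that

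$$\|u^{(k)}\|_\infty\le2a\psi\quad(k\ge1),\qquad\|\bar u\|\le5B,\qquad\|u^{(0)}\|\le B/100.\tag{13}$$

These bounds hold initially, and line 2 preserves them. As long as they hold, $\|U_t\|\le6B$. Lemma 1, statement 3 and (10) then give

$$M_t=\chi V_t+o(\chi B),\qquad V_t:=\beta\sum_{\tau<t}\mu^{t-1-\tau}U_\tau,\qquad\|V_t\|\le6B.\tag{14}$$

In particular, $\|m^\circ\|\le12B+o(B)$ at the start of the current round $r$.

At the end of this round, a worker compresses

$$v=u+D+s_r\psi\zeta.$$

Here $u$ is its residual just before the exchange, and $\zeta$ is zero on the clock. The vector $D$ is $(\mu^p-\rho)m^\circ$ plus a weighted sum of true gradients with total weight at most one. Thus $\|D\|\le13B$. Call a noisy coordinate *disturbed* if $|D_i|>a\psi/4$. There are at most $16(13B)^2/(a\psi)^2\le3000\pi^2n$ such coordinates.

If $i$ is quiet and undisturbed, and $u_i=0$, then (12) gives

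$$a\psi/2\le s_rv_i\le3a\psi/2.\tag{15}$$

At least $0.9\pi n-3000\pi^2n-j\ge j$ coordinates meet these conditions. The new residual $u^+$ consists of the $j$ smallest entries, so $\|u^+\|_\infty\le2a\psi$.

If a noisy coordinate is withheld but is not quiet, then

$$|D_i|\ge0.9\psi-|v_i|-|u_i|\ge\psi/2.\tag{16}$$

Consequently $|u_i^+|\le2a\psi\mathbf 1\{i\text{ is quiet}\}+4a|D_i|$ for every noisy $i$. Averaging over workers and including the clock entry gives

$$\|\bar u^+\|\le2a\psi\|q_r\|+52aB+2a\psi\le4B+0.52B+o(B)\le5B.$$

The average message received by the server is

$$\bar u-\bar u^++\bar D+Y_{(r+1)p}-\mu^pY_{rp},$$

where $\bar D$ is the average of the vectors $D$. Its norm is at most $24B$. By (11), the server's new residual has norm at most $12\sqrt\pi B\le B/100$. This completes the induction.

We also record bounds for the model residuals. By statement 4, every local momentum has norm $O(B)$. By (13), every momentum residual has norm $O(B)$. So the total added to a worker's model residual in one round has norm $O(\gamma pB)$. Applying (11), first at the workers and then at the server, gives

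$$\|E_t\|=O(\gamma pB).\tag{17}$$

Every vector compressed in a momentum exchange has norm $O(B)$, and every vector compressed in a model exchange has norm $O(\gamma pB)$. The bound on withheld entries from Step 1, together with line 2, gives

$$\|U_t\|_\infty=O(B/\sqrt\kappa),\qquad\|E_t\|_\infty=O(\gamma pB/\sqrt\kappa).\tag{18}$$

**Step 4: the residuals have a common sign.** Fix a worker and a round $r$. Call a coordinate *exceptional* if it is the clock, is disturbed in round $r$ or $r-1$, or is quiet in both rounds. There are at most $1+6002\pi^2n\le\pi n/1000$ exceptional coordinates.

Let $i$ be withheld in round $r$ and not exceptional. By (16), it is quiet in round $r$. It was therefore neither quiet nor disturbed in round $r-1$, and by (16) it was not withheld then. Thus $u_i=0$, which also holds when $r=0$. Hence (15) applies to $i$, and

$$s_r\langle\omega,u^+\rangle\ge\frac{a\psi}{\sqrt n}\Big(\frac12\Big(\frac{\pi n}5-\frac{\pi n}{1000}\Big)-\frac{2\pi n}{1000}\Big)\ge0.09B.$$

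This holds for every worker. The server's residual has norm at most $0.01B$. During the next round, line 2 multiplies all momentum residuals by a common factor of at least $\mu^p=1-o(1)$. Therefore

$$s_r\langle\omega,U_t\rangle\ge B/20\qquad\text{for all $t$ in round }r+1.\tag{19}$$

**Step 5: the model keeps moving.** Divide the times $t\ge p$ into blocks of length $Rp=\Theta(1/\beta)$, and group consecutive blocks into pairs. By (19), $\langle\omega,U_t\rangle$ is at least $B/20$ on one block of each pair and at most $-B/20$ on the other.

We have $\|V_{t+1}-V_t\|\le12\beta B$, so $V$ changes by at most $24\beta RpB<B/40$ during a pair. Choose the block on which the sign of $\langle\omega,U_t\rangle$ is opposite to that of $\langle\omega,V\rangle$ at the start of the pair. If the latter is zero, choose either block. On the chosen block, $\langle\omega,U_t-V_{t+1}\rangle$ has a fixed sign and magnitude at least $B/40$. By Lemma 1 and (14),

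$$X_{t+1}-X_t=\gamma\chi(U_t-V_{t+1})+o(\gamma\chi B).$$

So on this block $\langle\omega,X_t\rangle$ moves monotonically, by at least $\gamma\chi B/50$ per step. By (17) and (10), the number of times in the block with $|\langle\omega,x_t\rangle|\le G$ is at most

$$1+O\Big(\frac{G+\gamma pB}{\gamma\chi B}\Big)=O\Big(\frac{\varepsilon}{\chi\gamma\beta\sqrt p}+\frac p\chi\Big)=o(1/\beta).$$

Only $O(p+1/\beta)=o(T)$ times lie outside complete pairs. Hence, on $\mathcal E$, we have $\|\nabla f(x_t)\|\ge G$ for at least $T/3$ values of $t$.

**Step 6: removing the schedule.** The clock coordinate has no noise, so it is the same on all workers. Its gradient is $-G_0$ while $y\le1-G_0$. Without compression, it would follow

$$y_t^*=\gamma G_0\sum_{l=1}^t(1-\mu^l).$$

These points are at least $\gamma\beta G_0$ apart, and they lie in $[0,1/T]$ by Lemma 2.

As long as the earlier clock values are at most $1-G_0$, Lemma 1 shows that $y_t-y_t^*$ is the clock entry of $E_t+\gamma\chi\sum_{\tau<t}(U_\tau-V_{\tau+1})$. By (18) and $\kappa\ge\delta T^{20}$,

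$$|y_t-y_t^*|=O(\gamma TB/\sqrt\kappa)=O(\gamma\beta T^{3/2}/\sqrt\kappa)\le\gamma\beta G_0/4.\tag{20}$$

This in turn gives $y_t\le1-G_0$. By induction, (20) holds on $\mathcal E$ for all $t<T$.

Choose a smooth, compactly supported $S:\mathbb R\to[-1,1]$ that equals $s_{\lfloor t/p\rfloor}$ within distance $\gamma\beta G_0/3$ of $y_t^*$, for each $t<T$.

The scheduled process has finitely many sample paths, so the coordinates of its local iterates take finitely many values. Choose a smooth $\varphi$ with $0\le\varphi'\le1$ and $\varphi'=1$ at all these values. By giving $\varphi'$ a support of sufficiently small total length, we can ensure $\sup|\varphi|\cdot\sup|S'|\le1$. Writing $x[i]$ for noisy coordinate $i$, define

$$F(x;b)=f(x)+S(y)\sum_{i=1}^n\alpha(\lambda/p-b_i)\,\varphi(x[i]).$$

This sample loss does not depend on time. Its gradient is unbiased, with variance at most $1/4+1/4$ at every point, so Assumption 2 holds.

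On $\mathcal E$, every point queried by the scheduled process at time $t$ has $S(y)=s_{\lfloor t/p\rfloor}$, $S'(y)=0$ and $\varphi'(x[i])=1$. By induction on $t$, the run on $F$ with the same samples coincides with the scheduled run on $\mathcal E$. Step 5 now gives

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\ge\Pr(\mathcal E)\frac{G^2}3\ge\frac76A\varepsilon^2,$$

which contradicts (2). $\square$

### Proof of Theorem 2 and Corollary 2

Lemmas 3 and 4 give $p(K^{1/3}+\chi^2K)\le CN$. Since $T/N=\sqrt{KT}$, this is (4). For the dense baseline, Lemma 3 alone gives the claim. Every expected loss used above is convex. Corollary 2 follows by combining Theorem 2 with Corollary 1. $\square$
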